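# Calibrating Robust Optimization from Realized Losses under Distribution Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally Robust Optimization (DRO) and Robust Satisficing (RS) give their best guarantee when their hyperparameter matches the size of the distribution shift, which is rarely known. This paper determines the cost of not knowing it when decisions are deployed for $T$ rounds, losses are bounded, and the only feedback is the loss just incurred. We study a simple rule: deploy the DRO solution whose worst-case value equals the average loss so far. Suppose that the source distribution is known and that the Wasserstein magnitude of the shift lies below a known cap at which the DRO value is still increasing. Then, for any model class and almost every magnitude, the total expected loss exceeds the guarantee of DRO with the true radius by only $O(\log T)$, even against adaptive shifts. For smooth nondegenerate problems with binary feedback, we find the exact coefficient of $\log T$ and prove that no rule improves it outside a null set of magnitudes. For Lipschitz losses on bounded spaces, a randomized RS rule needs no cap, works from a finite source sample, and handles time-varying magnitudes at calibration cost $O(\sqrt T\log T)$. When $q\ge2$ blockwise transport budgets are unknown, the worst-case cost for such losses is $T^{(q+1)/(q+3)}$ up to a logarithmic factor. In network lot-sizing, the calibration cost stays bounded for all but finitely many magnitudes below the cap.

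**1. Research Problem** A decision fitted to a source distribution $P^*$ is often used under a different distribution. DRO prepares for this by solving

$$
V(r):=\min_{f\in\mathcal F}R_f(r),\qquad R_f(r):=\sup_{P:\ d_W(P,P^*)\le r}\mathbb E_P[\ell(f,z)],\tag{1}
$$

where $d_W$ is the type-1 Wasserstein distance and $r$ is a radius. RS [Long et al., 2023] fixes a reference value $\tau$ instead and solves

$$
\min_{f\in\mathcal F,\ k\ge0}\ k\quad\text{s.t.}\quad \mathbb E_P[\ell(f,z)]\le\tau+k\,d_W(P,P^*)\quad\forall P.\tag{2}
$$

Li et al. [2025, 2026] bound the target error of the empirical versions of both methods. In their bounds a small hyperparameter leaves a large shift term, and a large one pays for unnecessary protection. Their calibrations take the shift magnitude, or a guess of it, as an input. This leaves a basic question open: *can the guarantee of the correctly calibrated method be attained without knowing the magnitude, and at what cost?*

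Classical radius selection addresses sampling error when there is no shift [Esfahani and Kuhn, 2018, Gao, 2023]. Recent work hedges over radii without feedback [Kurtz and Van Parys, 2026] or uses target data to make the ambiguity set cover the target [Zhou et al., 2026]. Estimating $d_W$ directly suffers from the curse of dimensionality [Niles-Weed and Rigollet, 2022]. Validation on target samples competes with the best point of a grid, but it must evaluate decisions that were never deployed. A standard bandit algorithm [Auer et al., 2002] avoids this. Run on the $O(\epsilon^{-1/2})$ solutions needed to approximate a Lipschitz $V$ within $\epsilon$, it gives a bound of order $T^{3/5}$.

We show that the cost is logarithmic for almost every magnitude, and we identify the optimal constant in regular problems. The difficulty is that realized losses do not identify the magnitude: a large shift can be harmless for a long time and then become harmful. Our rules never estimate it. They use the RS constraint to convert each loss into the smallest shift that could explain it.

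Several ingredients come from elsewhere. Adjusting an aspiration level to experience goes back to Simon [1955]. Gibbs and Candès [2021] tune a robustness parameter online to control coverage. Lai and Robbins [1979] obtain a logarithmic cost for stochastic approximation with a fixed regression function, whereas we have only an upper bound on the conditional mean, and our iterates need not converge. Appel and Kosoy [2025] prove power-law regret bounds against the robust value of an unknown ambiguity set in a general framework. Our logarithmic lower bound adapts the coding argument of Rissanen [1986].

**2. Key Methodology and Assumptions** In round $t$ the learner deploys $f^{(t)}\in\mathcal F$. The environment then chooses a target $P_t$, which may depend on the history and on $f^{(t)}$. The learner observes only a number $Y_t\in[0,1]$ whose conditional mean is $\mathbb E_{P_t}[\ell(f^{(t)},z)]$. The main example is $Y_t=\ell(f^{(t)},z_t)$ with $z_t\sim P_t$.

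For an unknown magnitude $W$, define

$$
\mathrm{Reg}_T(W):=\sup\ \mathbb E\sum_{t=1}^TY_t-T\,V(W),
$$

where the supremum is over environments with $d_W(P_t,P^*)\le W$ in every round. Every rule has $\mathrm{Reg}_T(W)\ge0$, and DRO with $r=W$ attains zero. The regret is therefore exactly the worst-case cost of not knowing $W$.

**Assumption 1** (Regularity)**.** *We assume:*

- *(a)* ***Bounded loss.*** *The space $(\mathcal Z,d)$ is Polish and $0\le\ell\le1$.*
- *(b)* ***Existence.*** *The minima over $\mathcal F$ in this paper are attained, and losses and selections are measurable.*

Write $f_r$ for a solution of (1). The next lemma is a form of the hyperparameter correspondence of Wang et al. [2023]. It needs no convexity of the loss.

**Lemma 1** (DRO solutions carry RS certificates)**.** *The functions $R_f$ and $V$ are concave and nondecreasing. For each $r>0$ there is a supergradient $k_r\ge0$ of $V$ at $r$ such that*

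$$
R_{f_r}(w)\le V(r)+k_r(w-r)\qquad\forall w\ge0.\tag{3}
$$

*The pair $(f_r,k_r)$ solves (2) with $\tau_r=V(r)-k_rr$. If $\ell$ is $L$-Lipschitz in $z$, then $k_r\le L$, and (3) also holds at $r=0$ with $k_0=L$.*

**Assumption 2** (Informative cap)**.** *A radius $\bar r>0$ with $V(\bar r)<\sup_rV(r)$ is given.*

This implies $k_{\bar r}>0$, so $V$ is strictly increasing on $[0,\bar r]$. Let $\bar Y_t$ be the average of $Y_1,\dots,Y_t$, with $\bar Y_0=0$. The *self-calibrating rule* deploys

$$
f^{(t+1)}=f_{r_{t+1}},\qquad r_{t+1}=\sup\{r\in[0,\bar r]:V(r)\le\bar Y_t\},\tag{4}
$$

where $\sup\emptyset=0$. By Lemma 1, this is also a rule for updating the RS reference value.

**3. Regret and Generalization Error Bounds** We begin with two limits that apply to all methods.

**Proposition 1** (Baseline, Lower Bound)**.** *Let $\mathcal Z=\mathcal F=[0,1]$, $P^*=\delta_0$ and $\ell(f,z)=fz+(1-f)/2$. A rule without feedback has $\sup_W\mathrm{Reg}_T(W)\ge T/4$. Every rule has $\sup_W\mathrm{Reg}_T(W)\ge\sqrt T/24$, even if it observes $z_t$. Both bounds hold with a fixed target.*

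Here the hard magnitudes lie near a kink of $V$. Smooth value functions behave much better. For an environment with arbitrary magnitudes $W_t=d_W(P_t,P^*)$, put $\bar W=T^{-1}\sum_t\mathbb EW_t$.

**Proposition 2** (Smooth value function)**.** *Let Assumptions 1 and 2 hold. Suppose that $V$ is $C^2$ on $[0,\bar r]$ and that (3) holds there with $k_r=V'(r)$. Put $\kappa=\max_{[0,\bar r]}(-V''/V'^3)$. Then rule (4) satisfies*

$$
\mathbb E\bar Y_T\le V\Big(\bar W+\frac{\kappa(1+\log T)}{2T}\Big)
$$

*whenever the argument on the right is at most $\bar r$.*

Our main result removes the smoothness and finds the sharp constant. Define the local cost of misspecifying the radius by

$$
\gamma(W):=\limsup_{r\to W}\frac{2\,[R_{f_r}(W)-V(W)]_+}{(r-W)^2}.
$$

**Theorem 1** (Regret of self-calibrated DRO)**.** *Let Assumptions 1 and 2 hold, and let $0<W<\bar r$. Rule (4) has the following properties.*

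- *(a) $\mathrm{Reg}_T(W)=O(\sqrt T)$.*
- *(b) If $V$ is differentiable at $W$ and $\gamma(W)<\infty$, then*

$$
\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(W)}{\log T}\le c(W):=\underbrace{\frac{\gamma(W)}2}_{\text{Misspecification cost}}\cdot\underbrace{\frac{V(W)(1-V(W))}{V'(W)^2}}_{\text{Noise in units of radius}}.\tag{5}
$$

  *For Lebesgue-almost every $W$, both conditions hold and $\gamma(W)\le-V''(W)$.*
- *(c) If $V$ is affine near $W$, then $\mathrm{Reg}_T(W)=O(1)$.*

*The implicit constants may depend on the problem and on $W$.*

The coefficient in (5) involves neither the dimension nor the complexity of $\mathcal F$. Since $d\tau_r/dr=-rV''(r)$ almost everywhere, it is controlled by the slope of the correspondence curve between $r$ and $\tau$ plotted by Li et al. [2025].

**Remark 1.** *The proof uses only (3). The upper bounds of Theorem 1 therefore hold for any concave nondecreasing $V\ge0$ satisfying Assumption 2, provided there are decisions and supergradients satisfying (3) and $V(W)\le1$. If $V(W)>1$, the regret is negative.*

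For the converse we impose the usual second-order conditions.

**Assumption 3** (Nondegeneracy)**.** *The set $\mathcal F\subset\mathbb R^p$ is compact, and $(f,w)\mapsto R_f(w)$ is continuous on $\mathcal F\times\mathcal I$ for an open interval $\mathcal I\subset(0,\bar r)$. For each $w\in\mathcal I$, the solution $f_w$ is unique and interior, $R$ is $C^2$ near $(f_w,w)$, and its Hessian $H_w$ in $f$ at that point is positive definite.*

By the implicit function theorem, $w\mapsto f_w$ is then $C^1$, and $\gamma(w)=\dot f_w^\top H_w\dot f_w$.

**Theorem 2** (Optimality of the constant)**.** *Let Assumptions 1–3 hold. Consider any rule, possibly randomized, that is defined for all rounds and may deploy any decision in $\mathcal F$. For almost every $W\in\mathcal I$,*

$$
\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(W)}{\log T}\ge c(W).
$$

*This holds already for environments with $Y_t\in\{0,1\}$. In particular, rule (4) has $\mathrm{Reg}_T(W)/\log T\to c(W)$ for almost every $W\in\mathcal I$.*

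The lower bound applies to every problem satisfying the assumptions, and it covers DRO, RS and all other methods. For a 0–1 loss, binary feedback is simply the realized loss.

As an example, take $\mathcal Z=[0,1]$, $P^*=\delta_0$, $\mathcal F=[0,1/2]$ and $\ell(f,z)=f^2+(1-2f)z$. For $r<1/2$ we have $f_r=r$, $V(r)=r(1-r)$ and $\gamma=2$. Hence $c(W)=V(W)(1-V(W))/(1-2W)^2$.

We next give a finite-sample bound that needs no cap. Suppose that $\ell$ is $L$-Lipschitz in $z$ and that $\mathcal Z$ has diameter $D$, with $0<LD<\infty$. Let $\hat P_n$ be the empirical source distribution, and define

$$
\phi_{f,k}(z)=\sup_{z'}\{\ell(f,z')-k\,d(z,z')\},\qquad e_n=\sup_{f,\,k\ge0}\big|\mathbb E_{\hat P_n}\phi_{f,k}-\mathbb E_{P^*}\phi_{f,k}\big|.
$$

With probability at least $1-\delta$, $e_n=O\big((\mathcal C(\mathcal A)+LD+\sqrt{\log(2/\delta)})/\sqrt n\big)$, where $\mathcal C(\mathcal A)$ is the uniform-norm entropy integral of the loss class [Lee and Raginsky, 2018, Li et al., 2025].

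The *randomized RS rule* uses the fragilities $k=i/(DT)$ for $1\le i\le K:=\lceil LDT\rceil$. Let $\hat f_k$ minimize $\mathbb E_{\hat P_n}\phi_{f,k}$, with value $\hat\tau_k\in[0,1]$. Group the fragilities into $\nu=1+\lfloor\log_2K\rfloor$ bands according to $\lfloor\log_2i\rfloor$, and write $b(k)$ for the band of $k$.

In round $t$, draw $k_t$ from $p_t(k)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(k))$ with $\eta=(12T)^{-1/2}$. Deploy $\hat f_{k_t}$ and set

$$
\hat\ell_t(k)=\hat\tau_k+k\cdot\frac{Y_t\mathbf 1\{k_t\in b(k)\}-\sum_{j\in b(k)}p_t(j)\hat\tau_j}{\sum_{j\in b(k)}p_t(j)\,j}.\tag{6}
$$

The fraction estimates the shift felt by the band. Sharing feedback among actions in this way resembles the kernel method of Bubeck et al. [2017].

**Theorem 3** (Generalization error bound of randomized RS)**.** *Let Assumption 1 and the Lipschitz and diameter conditions above hold. Suppose that $P_t$ may depend on the past but not on the current draw $k_t$. Then, conditionally on the source sample,*

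$$
\mathbb E\bar Y_T\le V(\bar W)+3e_n+8\nu/\sqrt T.
$$

*In particular, let the target be a fixed $\tilde P$ at distance $W$. Let $J^*$ and $\tilde J$ be the optimal source and target risks, and put $\mathcal R_{\tilde P}(f)=\mathbb E_{\tilde P}[\ell(f,z)]-\tilde J$. Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R_{\tilde P}(f^{(t)})\le\underbrace{[J^*-\tilde J]}_{\text{Common term}}+\underbrace{[V(W)-J^*]}_{\text{Regularization at the true radius}}+\underbrace{3e_n}_{\text{Statistical error}}+\underbrace{8\nu/\sqrt T}_{\text{Calibration error}}.
$$

Up to the error terms, this is at least as strong as the DRO bound of Li et al. [2025] at $r=W$, where their shift term vanishes. The rule knows neither $W$ nor $e_n$. By Proposition 1, the calibration error is optimal in the worst case up to the logarithm $\nu$.

**4. Comparative Statics under Partial Shift Information** To describe the direction of a shift, let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_m$ with $d=\sum_jd_j$, where each block has diameter at most one. Blocks may represent stores, groups of features, or the label.

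A target has *profile* $w\in[0,1]^m$ if it can be coupled with $P^*$ so that $\mathbb E\,d_j\le w_j$ for every $j$. Define $R_f(w)$, $V(w)$ and $\mathrm{Reg}_T(w)$ with these ambiguity sets. Partial information is a known compact convex set $\Theta\subset[0,1]^m$ containing $w$. Let $q\ge1$ be its dimension.

**Theorem 4** (Cost of partial information)**.** *If Assumption 1 holds and $\ell$ is $L$-Lipschitz in $z$, then for each $T\ge3$ there is a deterministic rule with*

$$
\sup_{w\in\Theta}\mathrm{Reg}_T(w)\le C(m,L)\,T^{\frac{q+1}{q+3}}(\log T)^{\frac2{q+3}}.
$$

*Conversely, for each such $\Theta$ with $q\ge2$, there is a problem with a 1-Lipschitz loss on which every rule has $\sup_{w\in\Theta}\mathrm{Reg}_T(w)\ge c_\Theta T^{(q+1)/(q+3)}$ for all large $T$, where $c_\Theta>0$. Fixed targets and binary feedback suffice for this lower bound.*

**4.1. Scenario I: Known Magnitude, Unknown Direction** Knowing $\sum_jw_j\in(0,m)$ leaves $q=m-1$. For $m\ge3$, the worst-case cost of not knowing the direction is thus $T^{m/(m+2)}$ up to a logarithmic factor. The exponent approaches one as blocks are added. The lower bound holds even if the learner is told $V(w)$.

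**4.2. Scenario II: Known Direction, Unknown Magnitude** If $w=Wu$ for a known $u\ge0$, then $q=1$ and the worst-case cost is $O(\sqrt{T\log T})$. The functions $r\mapsto R_f(ru)$ are concave and nondecreasing, so Theorems 1 and 2 also apply, under the same assumptions and with the same proofs. With feedback and at least three blocks, direction is therefore the more valuable information in the worst case.

**5. Application to Network Lot-sizing** In the lot-sizing model of Long et al. [2023] and Li et al. [2025], the decision is a stock vector $x$. The loss $\ell(x,z)$ is the ordering cost plus the optimal cost of transshipment and emergency orders under demand $z$. Let stocks and demands range over boxes, use the $\ell_1$ distance, and rescale the loss to $[0,1]$. Write $\hat V$ for the DRO value centered at $\hat P_n$.

**Corollary 1** (Bounded calibration cost)**.** *Let $e\ge e_n$, and let $\bar r$ satisfy Assumption 2 for $\hat V$. Run rule (4) with the empirical DRO solutions and the function $\hat V+e$. For all but finitely many $W\in(0,\bar r)$, there is a constant $C$, independent of $T$, such that*

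$$
\mathbb E\sum_{t=1}^TY_t\le T\,(V(W)+2e)+C
$$

*in every environment of magnitude at most $W$, conditionally on the source sample. If the source is a known finitely supported distribution, one may take $\hat P_n=P^*$ and $e=0$.*

Thus the planner need not choose in advance between under- and over-specifying the demand shift.

Three limitations remain. Our benchmark is the DRO guarantee, which may exceed the loss of the best decision for the targets that actually occur. The bounds of Theorem 1 are not uniform over problems or magnitudes. Finally, feedback richer than one bit may permit a smaller constant than $c(W)$.

**References**

A. Appel and V. Kosoy. Regret bounds for robust online decision making. *COLT*, 2025.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44(2):565–600, 2019.

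S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3):227–236, 1974.

P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*, 171:115–166, 2018.

R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, 71(6):2291–2306, 2023.

I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

J. Kurtz and B. Van Parys. Globalized adversarial regret optimization: Robust decisions with uncalibrated predictions. arXiv:2603.25948, 2026.

T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Annals of Statistics*, 7(6):1196–1221, 1979.

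J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.

Z. Li, X. Mao, Y. Xu, and R. Zhan. Statistical properties of robust optimization under distribution shifts. *NeurIPS MLxOR Workshop*, 2025.

Z. Li, X. Mao, Y. Xu, and R. Zhan. Statistical properties of robust learning under distributional shifts. arXiv:2608.13133, 2026.

D. Z. Long, M. Sim, and M. Zhou. Robust satisficing. *Operations Research*, 71(1):61–82, 2023.

J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28(4):2663–2688, 2022.

J. Rissanen. Stochastic complexity and modeling. *Annals of Statistics*, 14(3):1080–1100, 1986.

H. A. Simon. A behavioral model of rational choice. *Quarterly Journal of Economics*, 69(1):99–118, 1955.

Z. Wang, L. Ran, M. Zhou, and L. He. On the equivalence and performance of distributionally robust optimization and robust satisficing models in OM applications. SSRN 4455065, 2023.

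W. Zhou, E. Cucuzzella,and S. Zhu. Calibrating ambiguity set via diagnostic transport for distributionally robust optimization. arXiv:2610.10793, 2026.

## A Proofs of Main Results

We write $\mathrm{kl}(p,p')$ for the Bernoulli relative entropy, and use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

### A.1 Proof of Lemma 1

*Proof.* Mixing two couplings mixes their transport costs and their expected losses. Hence $R_f$ is concave. It is also nondecreasing, and both properties pass to the infimum $V$.

Choose a supergradient $k_r\ge0$ of $R_{f_r}$ at $r>0$. This gives (3). Since $V\le R_{f_r}$ with equality at $r$, it is also a supergradient of $V$.

By (3), the pair $(f_r,k_r)$ is feasible in (2) at $\tau_r$. Any feasible pair $(f,k)$ has $V(r)\le R_f(r)\le\tau_r+kr$, so $k\ge k_r$.

For a Lipschitz loss, $R_f(w)\le R_f(0)+Lw$. This is (3) at $r=0$, and it also gives $k_rr\le R_{f_r}(r)-R_{f_r}(0)\le Lr$. ∎

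### A.2 Proof of Proposition 1

*Proof.* Here $V(r)=\min\{r,1/2\}$. Under the targets $\delta_0$ and $\delta_1$, the regrets per round are $(1-f)/2$ and $f/2$. Without feedback the decisions have the same law in both cases, so the two total regrets sum to $T/2$.

Next take Bernoulli targets with means $1/2\mp\epsilon$, where $\epsilon=1/(6\sqrt T)$. The regrets per round are $\epsilon(1-f)$ and $\epsilon f$. The relative entropy per observation is at most $18\epsilon^2$. By Pinsker's inequality, the laws of the two histories are within total variation $1/2$. The two total regrets therefore sum to at least $\epsilon T/2$, and one of them is at least $\sqrt T/24$. ∎

### A.3 Proof of Proposition 2

*Proof.* Let $\Psi$ be the inverse of $V$ on $[V(0),V(\bar r)]$, extended affinely to $\mathbb R$ with matching slopes. It is convex and increasing, and $\Psi'$ is $\kappa$-Lipschitz. By (4), its tangent at $\bar Y_{t-1}$ is $y\mapsto r_t+(y-V(r_t))/V'(r_t)$.

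Since $\bar Y_t-\bar Y_{t-1}=(Y_t-\bar Y_{t-1})/t$, Taylor's inequality gives

$$
t\,\Psi(\bar Y_t)-(t-1)\Psi(\bar Y_{t-1})\le r_t+\frac{Y_t-V(r_t)}{V'(r_t)}+\frac\kappa{2t}.
$$

By (3), the first two terms on the right have expectation at most $\mathbb EW_t$. Summing and applying Jensen's inequality yields

$$
\Psi(\mathbb E\bar Y_T)\le\bar W+\kappa(1+\log T)/(2T).
$$

Inverting $\Psi$ proves the claim. ∎

### A.4 Proof of Theorem 1

*Proof.* Put $v=V(W)$ and $x_t=\bar Y_t-v\in[-1,1]$, so that the regret in a given environment is $T\,\mathbb Ex_T$. All constants below are uniform over environments.

Let $r(x)$ be the radius selected by (4) when $\bar Y_t=v+x$, and let

$$
\beta(x)=[R_{f_{r(x)}}(W)-v]_+\in[0,1].
$$

Write $\mathbb E_t$ for expectation given the first $t$ rounds. Define

$$
y_t=\mathbb E_tY_{t+1}-v,\qquad s_t=\beta(x_t)-y_t\ge0,\qquad \xi_t=Y_{t+1}-\bar Y_t.
$$

The slack $s_t$ records how far the environment is from the worst case. We have

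$$
x_{t+1}=x_t+\frac{\xi_t}{t+1},\qquad|\xi_t|\le1,\qquad\mathbb E_t\xi_t=y_t-x_t.
$$

**Drift above the benchmark.** For $x>0$, the radius $r=r(x)$ satisfies $W<r\le\bar r$ and $V(r)-v\le x$. Concavity gives $V(r)-v\le V'_+(W)(r-W)$. Therefore (3) implies

$$
\beta(x)\le V(r)-v-k_r(r-W)\le\big(1-k_r/V'_+(W)\big)x.
$$

Let $\theta=k_{\bar r}/V'_+(W)\in(0,1]$. Since $\beta(0)=0$ and $k_r\to V'_+(W)$ as $r\downarrow W$,

$$
\beta(x)\le(1-\theta)x\quad(x\ge0),\qquad\beta(x)=o(x)\quad(x\downarrow0).\tag{7}
$$

**Part (a).** Choose $\rho>0$ with $\beta(x)\le x/4$ on $[0,\rho]$. Put $G(x)=x_+^2e^{Mx}$, where $M=2/(\theta\rho)$. For $x>0$,

$$
G'(x)(\beta(x)-x)=-(2/x+M)(x-\beta(x))\,G(x)\le-\tfrac32G(x).
$$

The last step uses the term $2/x$ when $x\le\rho$, and the term $M$ together with (7) otherwise. Both sides vanish for $x\le0$.

As $G'$ is nonnegative and Lipschitz on $[-1,1]$, the numbers $u_t=t\,\mathbb EG(x_t)$ satisfy

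$$
u_{t+1}\le\Big(1-\frac1{2t}\Big)u_t+\frac Ct.
$$

Thus $u_t\le\max\{u_1,2C\}$, and $T\,\mathbb Ex_T\le\sqrt{Tu_T}=O(\sqrt T)$.

**A smooth substitute for the inverse of $V$.** In case (b), fix any $a>\gamma(W)/V'(W)^2$. In case (c), put $a=0$. For $M\ge0$ define

$$
g(x)=\int_0^xe^{au+Mu^3}du,\qquad\Gamma_M(x)=x-\frac{g(x)}{g'(x)}=\int_0^x\big(1-e^{a(u-x)+M(u^3-x^3)}\big)du.
$$

The function $g$ is convex with $g(0)=0$ and $g'(0)=1$, so $g(x)\ge x$. For either sign of $x$, $\Gamma_M(x)$ is nonnegative and nondecreasing in $M$. We claim that for large $M$,

$$
\beta(x)\le\Gamma_M(x)\qquad(|x|\le1).\tag{8}
$$

In case (b), $r(x)-W\sim x/V'(W)$ as $x\to0$, while $\Gamma_0(x)=ax^2/2+O(|x|^3)$. In case (c), (3) shows that $\beta$ vanishes near zero. In both cases, $\beta\le\Gamma_0$ on some interval $[-\rho,\rho]$.

For $x\ge\rho$ and $0\le u\le x$, we have $x^3-u^3\ge\rho^2(x-u)$. Hence $\Gamma_M(x)\ge x-1/(M\rho^2)$, which exceeds $(1-\theta)x$ for large $M$. For $x\le-\rho$, the inequality $e^y-1\ge y$ gives $\Gamma_M(x)\ge\frac34M\rho^4$, which exceeds one for large $M$. This proves (8).

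Fix such an $M$. As $\Gamma_M$ is smooth with $\Gamma_M(0)=\Gamma_M'(0)=0$, we also obtain $\beta(x)\le Cx^2$.

**The potential.** We drop the subscript $t$ from $x,y,s,\xi$. Taylor's formula gives

$$
(t+1)g(x_{t+1})-t\,g(x)=g(x)+g'(x)\xi+\frac{g''(x)\xi^2}{2(t+1)}+O(t^{-2}).
$$

By (8), the first two terms on the right have conditional mean

$$
g'(x)\big(y-\Gamma_M(x)\big)\le-g'(-1)\,s.
$$

Let $\sigma^2=v(1-v)$. Since $Y_{t+1}\in[0,1]$ and $|y|\le\beta(x)+s$,

$$
\mathbb E_t\xi^2\le(v+y)(1-v-y)+(y-x)^2\le\sigma^2+3|y|+x^2\le\sigma^2+C(x^2+s).
$$

Also $g''(x)=(a+3Mx^2)g'(x)\le a+C(a|x|+x^2)$. Consequently there is a constant $C_1$ with

$$
\tfrac12g''(x)\,\mathbb E_t\xi^2\le\tfrac12a\sigma^2+C_1(a|x|+x^2+s).
$$

We cannot assume that $x_t\to0$, so we cancel the error terms with a quadratic correction. By (7) and $\beta\ge0$, we have $x(\beta(x)-x)\le-\theta x^2$ for both signs of $x$. Hence

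$$
\mathbb E_tx_{t+1}^2-x^2\le\frac{2(s-\theta x^2)}{t+1}+t^{-2}.
$$

For $\lambda\ge C_1/\theta$, set $\Phi_t=t\,g(x_t)+\lambda x_t^2$. Combining the estimates gives

$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le\Big(\frac{C_1+2\lambda}{t+1}-g'(-1)\Big)s+\frac{\frac12a\sigma^2+C_1a|x|-\lambda\theta x^2}{t+1}+O(t^{-2}).
$$

The coefficient of $s$ is negative for all large $t$, and $C_1a|x|-\lambda\theta x^2\le C_1^2a^2/(4\lambda\theta)$. Summing over $t$ and using $\Phi_T\ge Tx_T$ yields

$$
\mathrm{Reg}_T(W)\le\Big(\frac{a\sigma^2}2+\frac{C_1^2a^2}{4\lambda\theta}\Big)\log T+O(1).
$$

For $a=0$ this is (c). For (b), divide by $\log T$ and let $T\to\infty$, then $\lambda\to\infty$, and finally $a\downarrow\gamma(W)/V'(W)^2$.

**Almost every magnitude.** The monotone function $V'_+$ has a finite derivative $V''(W)$ at almost every $W$. At such a point $V$ is differentiable, and $k_r=V'(W)+V''(W)(r-W)+o(|r-W|)$. By (3),

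$$
R_{f_r}(W)-V(W)\le\int_W^r(V'_+(u)-k_r)\,du=-\tfrac12V''(W)(r-W)^2+o((r-W)^2).
$$

Thus $\gamma(W)\le-V''(W)<\infty$. ∎

### A.5 Proof of Theorem 2

*Proof.* Let $\mathbb P_W$ be the law of the history when $Y_t$ is Bernoulli with mean $R_{f^{(t)}}(W)$. Define

$$
\Delta_W(f)=R_f(W)-V(W)\ge0,\qquad S_T(W)=\mathbb E_W\sum_{t\le T}\Delta_W(f^{(t)}).
$$

An admissible environment can come within any $\zeta>0$ of these means. By coupling, this changes the expected total loss by at most $T^2\zeta$. Hence $\mathrm{Reg}_T(W)\ge S_T(W)$. Note that $S_T(W)$ is nondecreasing in $T$.

Fix $\epsilon\in(0,1/4)$ and $W_0\in\mathcal I$ with $c_0:=c(W_0)>0$. Write $v_0,k_0,\gamma_0,H_0$ for the values of $V,V',\gamma,H$ at $W_0$. Assumption 2 gives $0<v_0<1$ and $k_0>0$.

**Decisions as forecasts.** We construct a neighborhood $U$ of $W_0$ and a function $\pi:\mathcal F\to(0,1)$ such that

$$
\mathrm{kl}\big(R_f(W),\pi(f)\big)\le\frac{1+\epsilon}{2c_0}\,\Delta_W(f)\qquad(f\in\mathcal F,\ W\in U).\tag{9}
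$$

Let $\psi(f)=\dot f_{W_0}^\top H_0f$. The map $r\mapsto\psi(f_r)$ has derivative $\gamma_0>0$ at $W_0$. So for $f$ in a small open ball $\mathcal O$ around $f_{W_0}$, there is a unique $\rho(f)$ near $W_0$ with $\psi(f_{\rho(f)})=\psi(f)$. Put $\pi(f)=R_f(\rho(f))$.

In the next two displays, $o(1)$ tends to zero uniformly as $\mathcal O$ and $U$ shrink. Taylor's formula and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\Delta_W(f)&\ge\frac{1-o(1)}2(f-f_W)^\top H_0(f-f_W)\\
&\ge\frac{1-o(1)}{2\gamma_0}\big(\psi(f)-\psi(f_W)\big)^2=\frac{(1-o(1))\gamma_0}2\big(\rho(f)-W\big)^2.
\end{aligned}
$$

By the envelope theorem, $\partial_wR$ equals $k_0$ at $(f_{W_0},W_0)$. Therefore

$$
\mathrm{kl}\big(R_f(W),\pi(f)\big)=(1+o(1))\,\frac{k_0^2\,(\rho(f)-W)^2}{2v_0(1-v_0)}.
$$

These estimates prove (9) on $\mathcal O$ once $\mathcal O$ and $U$ are small. Fix this $\mathcal O$.

By compactness and uniqueness, after shrinking $U$ there is $b>0$ with $\Delta_W(f)\ge b$ for all $f\notin\mathcal O$ and $W\in U$. Choose $0<\zeta\le1-v_0$ with $4\zeta/v_0\le b/(2c_0)$. Shrink $U$ again so that $|R_f(W)-R_f(W_0)|\le\zeta$ for all $f$.

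For $f\notin\mathcal O$, put $\pi(f)=\min\{R_f(W_0),1-\zeta\}\in[v_0,1-\zeta]$. The left side of (9) is then at most $(2\zeta)^2/(v_0\zeta)\le b/(2c_0)$. This completes the proof of (9).

**Few magnitudes can be forecast well.** Let $\mathbb Q$ be the law of the history when the same rule receives Bernoulli feedback with mean $\pi(f^{(t)})$. It does not depend on $W$. Consider

$$
E_T=\{W\in U:S_T(W)\le(1-3\epsilon)c_0\log T\}.
$$

For $W\in E_T$, the chain rule and (9) bound the relative entropy over the first $T$ rounds:

$$
\mathrm{KL}(\mathbb P_W\|\mathbb Q)\le\tfrac12(1-2\epsilon)\log T.
$$

Under $\mathbb P_W$, the difference $\bar Y_T-V(W)$ is an average of martingale differences plus the average of $\Delta_W(f^{(t)})$. Thus for large $T$ and all $W\in E_T$,

$$
\mathbb E_W|\bar Y_T-V(W)|\le\frac1{2\sqrt T}+\frac{c_0\log T}T\le\frac1{\sqrt T}.
$$

With $h=1/(\epsilon\sqrt T)$, the event $A_W=\{|\bar Y_T-V(W)|<h\}$ has $\mathbb P_W(A_W)\ge1-\epsilon$. Data processing gives

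$$
\mathrm{KL}(\mathbb P_W\|\mathbb Q)\ge(1-\epsilon)\log\frac1{\mathbb Q(A_W)}-\log2.
$$

It follows that $\mathbb Q(A_W)\ge\frac14T^{-\alpha}$, where $\alpha=\frac{1-2\epsilon}{2(1-\epsilon)}<\frac12$.

These events are disjoint for values of $V(W)$ that are at least $2h$ apart. A maximal $2h$-separated subset of $V(E_T)$ therefore has at most $4T^\alpha$ points. So $V(E_T)$ has outer measure at most $16hT^\alpha$. Since $V'\ge k_{\bar r}>0$, the outer measure of $E_T$ is $O(T^{\alpha-1/2})$.

By the Borel–Cantelli lemma, almost every $W\in U$ lies in only finitely many of the sets $E_{2^j}$. Monotonicity of $S_T$ then gives

$$
\liminf_{T\to\infty}S_T(W)/\log T\ge(1-3\epsilon)c_0.
$$

As $c$ is continuous, we may take $U$ so small that the right side is at least $(1-4\epsilon)c(W)$ on $U$. Countably many such neighborhoods cover $\{c>0\}$. Letting $\epsilon\downarrow0$ along a sequence proves the theorem, which is trivial where $c=0$. ∎

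### A.6 Proof of Theorem 3

*Proof.* We use Wasserstein duality for bounded continuous losses on a Polish space [Blanchet and Murthy, 2019]. For every distribution $Q$ and every $k\ge0$,

$$
\sup_P\{\mathbb E_P[\ell(f,z)]-k\,d_W(P,Q)\}=\mathbb E_Q\phi_{f,k}.\tag{10}
$$

It implies $\mathbb E_{P_t}[\ell(\hat f_j,z)]\le\hat\tau_j+jW_t+e_n$ for each grid point $j$.

For a band $b$, let $\mu_t(b)=\sum_{j\in b}p_t(j)j$. Fragilities in a band differ by a factor of at most two, so $k/\mu_t(b)\le2/p_t(b)$ for $k\in b$. Write $\mathbb E'$ for expectation given the past and $P_t$. The estimator (6) has three properties.

First, the terms involving $\hat\tau$ cancel within each band, so

$$
\sum_kp_t(k)\hat\ell_t(k)=Y_t.
$$

Second, for $k\in b$,

$$
\mathbb E'\hat\ell_t(k)=\hat\tau_k+\frac k{\mu_t(b)}\sum_{j\in b}p_t(j)\big(\mathbb E_{P_t}[\ell(\hat f_j,z)]-\hat\tau_j\big)\le\hat\tau_k+kW_t+2e_n.
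$$

Third, $\hat\ell_t(k)$ is a number in $[-2,1]$ plus the nonnegative term $kY_t\mathbf 1\{k_t\in b\}/\mu_t(b)$. Since $\sum_{k\in b}p_t(k)(k/\mu_t(b))^2\le2/p_t(b)$,

$$
\mathbb E'\sum_kp_t(k)\hat\ell_t(k)^2\le8+4\nu\le12\nu.
$$

We have $\eta\hat\ell_t(k)\ge-1$, and $e^{-x}\le1-x+x^2$ for $x\ge-1$. Telescoping the logarithm of the total weight therefore gives, for every $k$,

$$
\sum_tY_t\le\sum_t\hat\ell_t(k)+\frac{\log K}\eta+\eta\sum_t\sum_jp_t(j)\hat\ell_t(j)^2.
$$

Taking expectations and using $\log K\le\nu$,

$$
\mathbb E\bar Y_T\le\hat\tau_k+k\bar W+2e_n+7\nu/\sqrt T.
$$

Take the smallest grid point $k\ge k_{\bar W}$. It exists because $k_{\bar W}\le L$. By (3) and (10), $\hat\tau_k\le V(\bar W)-k_{\bar W}\bar W+e_n$. Also $(k-k_{\bar W})\bar W\le1/T$, since $\bar W\le D$. This proves the first bound. Subtracting $\tilde J$ gives the second. ∎

### A.7 Proof of Theorem 4

We use the following approximation theorem.

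**Proposition 3** (Dudley [1974])**.** *Let $\mathcal K\subset\mathbb R^q$ be nonempty, compact and convex, with diameter at most $D_0$, and let $0<\delta\le D_0$. Some intersection of at most $C_q(D_0/\delta)^{(q-1)/2}$ closed halfspaces contains $\mathcal K$ and lies within distance $\delta$ of it.*

*Proof of Theorem 4.* We may assume $L\ge1$. Put $\alpha=(q-1)/2$.

**Short lists for each loss level.** We claim that there is $N_0=N_0(m,L)\ge1$ with the following property. For every level $u$ and every $\epsilon\in(0,1]$, some nonempty list $\mathcal N(u,\epsilon)$ of at most $N_0\epsilon^{-\alpha}$ decisions satisfies

$$
w\in\Theta,\ V(w)\le u\quad\Longrightarrow\quad\min_{f\in\mathcal N(u,\epsilon)}R_f(w)\le u+\epsilon.\tag{11}
$$

Each $R_f$ is concave and nondecreasing. It is also $L$-Lipschitz in each coordinate. Indeed, to reduce a budget from $w'_j$ to $w_j$, undo the displacement in block $j$ with probability $1-w_j/w'_j$. The expected loss falls by at most $L(w'_j-w_j)$.

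Take DRO solutions and their supergradients on a fine finite grid of positive profiles. This gives finitely many decisions $h_i$ and affine functions $A_i\ge R_{h_i}$, with gradients in $[0,L]^m$, such that $\min_iA_i\le V+\epsilon/2$ on $\Theta$. Let

$$
\mathcal K=\{w\in\Theta:A_i(w)\ge u+\epsilon\ \ \forall i\}.
$$

Every $w\in\Theta$ with $V(w)\le u$ is at Euclidean distance at least $\epsilon/(2L\sqrt m)$ from $\mathcal K$. Apply Proposition 3 in the affine hull of $\Theta$, with $\delta=\epsilon/(4L\sqrt m)$. All these profiles are then covered by $O(\epsilon^{-\alpha})$ convex pieces, each of which is $\Theta$ minus a halfspace containing $\mathcal K$. If $\mathcal K$ is empty, use the single piece $\Theta$.

On one piece, the convex sets $\{A_i\ge u+\epsilon\}$ have empty intersection. By Helly's theorem, at most $q+1$ of them already have empty intersection there. Collecting the corresponding decisions over all pieces proves (11).

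**The rule.** Define

$$
\epsilon_j=2^{-j},\qquad c_j=2N_0\,2^{j(\alpha+1)}\log T,\qquad n_j=\lceil c_{j+1}/\epsilon_j\rceil.
$$

The rule maintains a level $a$ and a scale $j$, both initially zero. It proceeds in phases.

In each phase, it tries the decisions in $\mathcal N(a+\epsilon_j,\epsilon_j)$ one after another. A trial repeats its decision until the sum of $Y_t-a-3\epsilon_j$ over that trial exceeds $(\log T)/\epsilon_j$, at which point the trial *fails*. A phase ends in one of two ways:

- If all its trials fail within $n_j$ rounds, it is *refuted*. We increase $a$ by $\epsilon_j$ and replace $j$ by $\max\{j-1,0\}$.
- Otherwise it is *completed* after $n_j$ rounds, and we replace $j$ by $j+1$.

If a decision has $R_f(w)\le a+2\epsilon_j$, then $\exp(8\epsilon_j\sum(Y_t-a-3\epsilon_j))$ is a supermartingale during its trial, by Hoeffding's lemma. By Ville's inequality, the trial fails with probability at most $T^{-8}$. There are at most $T$ trials, so the event that any such trial fails contributes at most one to the regret.

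We work outside this event. By (11), a refutation then implies $V(w)>a+\epsilon_j$. Thus the gap $G=V(w)-a$ stays nonnegative, and no phase at scale zero is refuted.

**Accounting.** A trial overshoots its threshold by at most one. Hence a phase of length $n\le n_j$ with initial gap $G$ has

$$
\sum_{\text{phase}}(Y_t-V(w))\le n(3\epsilon_j-G)+c_j\le7c_{j+1}.\tag{12}
$$

Use the potential $c_1+\dots+c_j$, which is nonnegative and starts at zero. Charge each finished phase its regret plus the change in potential.

Suppose $G\ge5\epsilon_j$. By (12), a completed phase has regret at most $-c_{j+1}$, and a refuted phase has regret at most $c_j$. In both cases the charge is nonpositive.

Every other finished phase has charge at most $8c_{j+1}$. At scale $j$, at most five such phases are refuted, because each lowers $G$ by $\epsilon_j$. At most ten are completed, because between two completions at scale $j$ there is a refutation at scale $j+1$, which lowers $G$ by $\epsilon_j/2$.

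Let $j^*$ be the largest scale used. Adding the last unfinished phase, the total regret is at most

$$
120\sum_{j\le j^*}c_{j+1}+7c_{j^*+1}\le247\,c_{j^*+1}.
$$

If $j^*=0$, this is $O(\log T)$. Otherwise $T\ge n_{j^*-1}\ge N_0\,2^{j^*(\alpha+2)}\log T$, so

$$
c_{j^*+1}\le C\,T^{\frac{\alpha+1}{\alpha+2}}(\log T)^{\frac1{\alpha+2}}.
$$

This is the stated upper bound.

**Lower bound.** Let $\mathcal Z=[0,1]^m$ and $P^*=\delta_0$. Let $S$ be the linear space parallel to $\Theta$, and let $\Pi$ be the orthogonal projection onto $S$. Choose $w_0$ and $\rho>0$ such that $\Theta$ contains the ball of radius $2\rho$ around $w_0$ in its affine hull.

The set $\Pi([0,1]^m)$ has nonempty interior in $S$. It therefore contains $\lambda\mathcal U$ for some $\lambda>0$ and some open cap $\mathcal U$ of the unit sphere of $S$. Define

$$
\mathcal F=\{f\in[0,1]^m:\|\Pi f\|_2=\lambda\},\qquad\ell(f,z)=\frac12-\frac1{4m}\big(\langle f,w_0-z\rangle-\lambda\rho\big)_+.
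$$

This loss lies in $[1/4,1/2]$. In $z$ it is 1-Lipschitz, concave and nondecreasing, so $R_f(w)=\ell(f,w)$.

For $u\in\mathcal U$ and small $\epsilon>0$, use the target $\delta_{w_u}$ with $w_u=w_0-(1+\epsilon)\rho u\in\Theta$, and give Bernoulli feedback. A decision with $\Pi f=\lambda u'$ has mean loss

$$
\frac12-\frac{\lambda\rho}{4m}\big((1+\epsilon)\langle u,u'\rangle-1\big)_+.
$$

Thus $V(w_u)=1/2-\Delta$ for every $u$, where $\Delta=\lambda\rho\epsilon/(4m)$. The mean loss is $1/2$ unless $\|u-u'\|_2<\sqrt{2\epsilon}$.

Choose $N\ge c\,\epsilon^{-(q-1)/2}$ points of $\mathcal U$ whose neighborhoods of this radius are disjoint. Let $T_u$ count the rounds played in the neighborhood of $u$. Under fair-coin feedback, some chosen $u$ has $\mathbb E_0T_u\le T/N$. The relative entropy of the fair-coin history with respect to the history under $w_u$ is at most $4\Delta^2T/N$. By Pinsker's inequality,

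$$
\mathbb E_uT_u\le T/N+T\Delta\sqrt{2T/N}.
$$

Take $\epsilon=c'T^{-2/(q+3)}$ with $c'$ small. For $q\ge2$ and large $T$, the right side is at most $T/2$. The regret is then at least $\Delta T/2=c_\Theta T^{(q+1)/(q+3)}$. ∎

### A.8 Proof of Corollary 1

*Proof.* Emergency orders make the second-stage linear program always feasible. Hence $\ell(x,z)$ is a maximum of finitely many affine functions of $(x,z)$.

Split the demand box along the coordinates of a sample point $\hat z$. On each resulting box, $\ell(x,z)-k\|z-\hat z\|_1$ is convex in $z$, so its maximum occurs at a vertex. Thus $\phi_{x,k}(\hat z)$ is a maximum of finitely many affine functions of $(x,k)$.

By Lemma 1 and (10),

$$
\hat V(r)=\min_{x,\ 0\le k\le L}\{kr+\mathbb E_{\hat P_n}\phi_{x,k}\}.
$$

This is a linear program in which $r$ appears only in the objective. So $\hat V$ is piecewise affine with finitely many breakpoints.

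For an optimal pair $(x_r,k_r)$, the number $k_r$ is a supergradient of $\hat V$. By (10) and $e\ge e_n$,

$$
R_{x_r}(w)\le\mathbb E_{P^*}\phi_{x_r,k_r}+k_rw\le\hat V(r)+e+k_r(w-r).
$$

This is (3) for $\hat V+e$. Away from the breakpoints, Theorem 1(c) and Remark 1 give $\mathbb E\sum_tY_t\le T(\hat V(W)+e)+C$.

Finally, inserting the population DRO solution and its supergradient into the program above shows that $\hat V(W)\le V(W)+e$. ∎
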